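# Stability of Deficit Round-Robin Networks Can Depend on the Ratio of Quanta to Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method PLP-DRR of Tabatabaee, Bouillard and Le Boudec bounds delays in networks with Deficit Round-Robin (DRR) by passing per-class service curves to linear programs. We show that its bounds can be infinitely far from the worst case, and that no better use of the same curves closes the gap. The reason is that the rates and the ratios of the quanta do not determine whether a DRR network is stable.

For every $n\ge2$ and $u_0\in(1/n,1]$, we construct a network with $n$ classes, one common quantum $Q$, one common source burst $b$, and constant-rate links of several speeds. If $Q\ge Cb$, all delays are at most $Cb$, at every utilization up to 100%. If $b\ge CQ$, the worst-case delay is infinite at every utilization from $u_0$ on. The constant $C$ depends only on $n$ and $u_0$. With port-dependent quanta, two classes suffice for every $u_0>0$.

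As a consequence, for suitable $b$ and $Q$ at which the equal-quanta network is stable, two families of analyses return an infinite bound from utilization $u_0$ on. The first uses DRR only through the interference bound behind the service curves of PLP-DRR, convex or not. The second consists of all valid bounds that are sublinear in the bursts. On feed-forward versions of the network, both families overestimate the worst-case delay by a factor exponential in the number of nodes.

## I. Introduction

Deficit Round-Robin (DRR) [1] shares a link among several queues by visiting them in turn and limiting each visit by a quantum. It has two regimes. When backlogs are much larger than the quanta, the link is divided in proportion to the quanta. When they are much smaller, every visit empties its queue; we call this the *first-round regime*.

In time-sensitive networks, each queue holds one class of flows, and bounds on worst-case delays are required. Boyer et al. [2] gave a strict service curve for a DRR class. Tabatabaee and Le Boudec [3] improved it to a non-convex curve and accounted for the arrival curves of competing classes. Tabatabaee, Bouillard and Le Boudec [4] then treated general topologies. Their methods, TFA-DRR and PLP-DRR, iterate between these curves and a per-class network analysis, which is either Total Flow Analysis (TFA) or polynomial-size linear programming (PLP) [5]. A last step, iPLP, adds the non-convex part of the curve that corresponds to the first round.

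As noted in [4], an infinite bound leaves it undecided whether the network is stable. One may hope to reduce this uncertainty by using non-convex curves in all phases, by choosing better cuts or initial values, or by analyzing each class exactly. One may also write a linear program for all classes together. We construct a stable network on which all these improvements fail, as long as they rely on the same service curves or give bounds that are concave in the bursts.

The example uses the first-round regime. In [4], this regime refines delay bounds that are already small. In our network, it decides stability. Multiplying all quanta by a large integer leaves the bandwidth shares unchanged and increases the latency guaranteed to each class at the nodes it shares. Yet it turns a network that is unstable at a utilization just above $1/n$ into one that is stable at utilization 1.

Instability below full load is well known. It occurs with exhaustive service in manufacturing systems [6], with FIFO at arbitrarily small load [7], and with generalized processor sharing [8]. What is new here is that the same network is also provably stable, with the same rates and shares. In deterministic models, stability is usually regarded as a property of the rates: for fluid networks, Hajek [9] showed that stability without bursts implies stability with token-bucket bursts. The closest results that we know in the other direction concern multiclass queueing networks with prescribed arrival and service distributions. Bramson [10] found a stable network with an unstable fluid model. Dai, Hasenbein and Vande Vate [11] found a priority network whose stability depends on more than the means of the distributions. We know of no earlier round-robin network whose worst-case stability depends on the token-bucket bursts.

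We borrow three ideas. Delaying a flow with successively timed bursts comes from constructions for FIFO networks [7], [12]. Closing a cyclic dependency on a finite horizon is the time-stopping method [13], [14]. Bounding the burstiness of an aggregate by its total backlog is used in [15] and [4, Theorem 1].

Our contributions are the following.

- For $n$ classes with equal quanta and any $u_0\in(1/n,1]$, we construct a network that is stable up to utilization 1 when $Q/b$ is large, and unstable from utilization $u_0$ on when $Q/b$ is small. Both statements hold for packet-level DRR on constant-rate links of unequal speeds.
- We deduce that two families of analyses, one of which contains PLP-DRR, return infinite bounds on a stable network. On feed-forward versions of it, they lose an exponential factor.
- We prove a constraint of the first-round regime that couples different nodes. In the rate-limited tandems of our construction, the total backlog that a through burst creates for $K$ cross flows grows at most like $\sqrt K$.

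Section II gives the model and Section III the background. Section IV states the results, Section V describes the network, and Section VI contains the proofs. Section VII concludes.

## II. System Model

We use the model of [4] with constant-rate links and no switching latency. The unit of data is the maximum packet size, so packet sizes lie in $(0,1]$.

### A. Deficit Round-Robin Scheduling

A node has one FIFO queue per class and visits the non-empty queues cyclically, as in [3, Algorithm 1]. A visit adds the quantum to the deficit of the queue. It then sends packets, including packets that arrive during the visit, for as long as the deficit covers the head packet. Each packet sent is subtracted from the deficit, and the deficit is reset to zero when the queue empties.

We say that a visit is *interrupted* if it ends while its queue is non-empty. Except in Theorem 4, every class has the same quantum $Q\ge1$ at every node.

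### B. Network Model

A node transmits at a constant rate, without preemption, whenever it holds a packet. A packet counts in full in the backlog until its transmission ends, and it reaches the next node at that instant. The network is empty at time 0, and finitely many packets are emitted in any bounded interval. Simultaneous events are handled one at a time, and the scheduler acts immediately after each. Our results hold for every order of such events.

Traffic is *$\gamma_{r,\sigma}$-constrained* at some point if the packets that pass this point during any interval $[s,t]$ have total size at most $\sigma+r(t-s)$. Each flow $f$ has a fixed class, path and nominal rate $r_f$. It is $\gamma_{ur_f,b}$-constrained at its source, where $b\ge1$. The nominal rates are normalized so that $u$ is the maximum link utilization.

We write $W(u,b,Q)$ for the supremum of the end-to-end delays over all flows and trajectories. The network is *stable* if $W(u,b,Q)<\infty$.

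## III. Network Calculus Background

### A. Standard Bounds

Let $\beta_{R,T}(t)=R[t-T]^+$. We use the following facts [14, Chapters 1 and 6]. They are causal, so they also apply on a finite horizon.

**(N1)** A FIFO node of rate $R\ge r$ with $\gamma_{r,\sigma}$-constrained input delays a packet by at most $\sigma/R$.

**(N2)** Let $\gamma_{r,\sigma}$-constrained traffic cross a system. Its output is $\gamma_{r,\sigma+rD}$-constrained if its delay is at most $D$, and $\gamma_{r,\sigma+Z}$-constrained if its backlog is at most $Z$.

**(N3)** The output of a node of rate $R$ is $\gamma_{R,1}$-constrained.

**(N4)** At a node of rate $R$, a set of flows receives the service curve $[(R-r)t-\sigma-1]^+$ if the remaining traffic is $\gamma_{r,\sigma}$-constrained. The last term accounts for the packetizer.

**(N5)** Service curves $\beta_{R,T_1}$ and $\beta_{R,T_2}$ in sequence give $\beta_{R,T_1+T_2}$. If $\gamma_{r,\sigma}$-constrained traffic receives $\beta_{R,T}$ with $R\ge r$, its backlog is at most $\sigma+rT$. If it is also served in FIFO order, its delay is at most $T+\sigma/R$.

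### B. Strict Service Curves of DRR

Let $d\in[0,1]$ bound the residual deficits. If a class is backlogged throughout an interval and receives service $x$ in it, then any other class receives at most

$$\phi(x)=\left\lfloor\frac{x+d}{Q}\right\rfloor Q+Q+d \tag{1}$$

in that interval [3, Eq. (7)]. The curves of [3, Theorems 1 and 5], and their simplifications in [4], are obtained by bounding the service of each competing class either by (1) or by its output arrival curve.

We also need one explicit curve [2], [3, Corollary 1]. At a node of rate $R$ with quanta $Q_c$, class $c$ receives at least

$$\frac{Q_c}{\sum_{c'}Q_{c'}}\left[Rt-\sum_{c'\ne c}\Big(Q_{c'}+d+d\,\frac{Q_{c'}}{Q_c}\Big)\right]^+ \tag{2}$$

in any backlogged interval of length $t$. The sums range over the classes that use the node.

### C. Two Families of Analyses

An analysis returns a number $U(u,b,Q)\in[0,\infty]$, its largest end-to-end delay bound. It is *valid* if $U\ge W$ for all parameters.

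A valid analysis is **interference-based** if its bound holds for every trajectory that respects the source constraints and in which every node is work-conserving at its constant rate, non-preemptive, FIFO per class, and obeys (1).

In the validity proofs of TFA-DRR and PLP-DRR, including iPLP, the scheduler enters only through the curves of Section III-B. Both methods are therefore interference-based. So is any method whose validity is derived from these curves, even if it uses their full non-convex form and analyzes each class exactly.

A valid analysis is **burst-sublinear** if

$$U(u,\lambda b,Q)\le\lambda\,U(u,b,Q)\qquad\text{for all }\lambda\ge1.$$

Such an analysis may use any property of DRR. The condition holds whenever $U$ is a non-negative concave function of $b\ge0$. Concavity is automatic for the value of a feasible maximization linear program in which the bursts appear only linearly, in the right-hand sides.

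## IV. Overview of the Results

Fix an integer $n\ge2$ and a utilization $u_0\in(1/n,1]$. All constants below depend only on $n$ and $u_0$.

**Theorem 1 (Stability Depends on the Ratio of Quanta to Bursts).** *There are a network $\mathcal N$ with $n$ classes and a constant $C\ge1$ such that, for all $b,Q\ge1$:*

1. *If $Q\ge Cb$ and $u\le1$, then $W(u,b,Q)\le Cb$.*
2. *If $b\ge CQ$ and $u\ge u_0$, then some trajectory with packets of size 1 has unbounded delays.*

The proof is in Sections VI-C and VI-D. In the unstable trajectory, each source emits at most one initial burst, of at most $CQ$ packets, and afterwards conforms to its token bucket with burst 1. Thus, for $b=1$, $Q\ge C$ and $u_0\le u\le1$, the network is stable, but finitely many excess packets can make its delays grow forever.

**Theorem 2 (Feed-Forward Networks).** *There are an integer $P$ and feed-forward networks $\mathcal N_L$, $L>P$, with $n$ classes and $\Theta(L)$ nodes, whose path lengths and link rates are bounded independently of $L$, such that, with the constant $C$ of Theorem 1:*

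1. *If $Q\ge Cb$ and $u\le1$, then $W(u,b,Q)\le Cb$.*
2. *If $b\ge CQ$ and $u\ge u_0$, then some trajectory with packets of size 1 has a delay of at least $Q\,2^{L/P}$.*

The proof is in Section VI-E.

**Theorem 3 (Lower Bound for PLP-DRR and Its Refinements).** *Let $u_0\le u\le1$ and $b\ge C$, and let $Q\ge Cb$ be an integer. The worst-case delay of $\mathcal N$ and of every $\mathcal N_L$ is at most $Cb$. However, every interference-based analysis and every burst-sublinear analysis returns $U=\infty$ on $\mathcal N$, and $U\ge2^{L/P}$ on $\mathcal N_L$.*

The proof is in Section VI-F. The true stability region of $\mathcal N$ therefore extends to utilization 1, while neither family certifies utilization $u_0$. The latter can be made arbitrarily small by taking many classes, or by letting quanta depend on the port, as in [4, Appendix A].

**Theorem 4 (Two Classes).** *For every $u_0\in(0,1]$ and every integer $n>1/u_0$, both statements of Theorem 1 hold for a network with two classes in which every quantum at every node is $Q$ or $(n-1)Q$.*

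The proof is in Section VI-G.

The reverse phenomenon cannot occur in our model: every network satisfies $W(u,b,\lambda Q)\le\lambda W(u,b,Q)$ for $\lambda\ge1$. Indeed, dividing all packet sizes and times by $\lambda$ turns a trajectory for quantum $\lambda Q$ into an admissible trajectory for quantum $Q$. Each network thus has a critical quantum, possibly infinite, above which it is stable and below which it is not. For $\mathcal N$, with $u_0\le u\le1$ and $b\ge C$, this critical quantum lies between $b/C$ and $Cb$.

## V. The Network

### A. Nodes and Flows

Choose $\eta\in(0,1/2]$ such that $u_0(n-\eta)>1$, and let

$$\rho=\frac{\eta}{n-1},\qquad \theta=n-\frac{\eta}{2}.$$

The construction uses positive integers $A\le M$, $P=2M$ and $K\ge2M$, which are fixed in Section VI-A.

The network $\mathcal N$ has one *module* $(j,c)$ for each $j\in\mathbb Z/P\mathbb Z$ and each class $c$. Table I lists its nodes.

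**Table I. Nodes of module $(j,c)$.**

| Node | Number | Rate |
|---|---|---|
| access link | $n-1$ | $1$ |
| shaper | $K$ | $n-1$ |
| tooth | $K$ | $n$ |
| gate $G(j,c)$ | $1$ | $K\theta$ |

All of them are ordinary nodes in the sense of Section II. The *comb* of the module is the path

$$\text{shaper }1\to\text{tooth }1\to\text{shaper }2\to\cdots\to\text{shaper }K\to\text{tooth }K.$$

The module has two kinds of flows.

- There are $K$ *cross flows*, of class $c$ and nominal rate $n-\eta$. The path of the $k$-th is
$$\text{tooth }k\to G(j,c).$$
- For each class $c'\ne c$, there is one *long flow*, of class $c'$ and nominal rate $\rho$, with an access link of its own. Its path is
$$G(j-A-M+1,c')\to\cdots\to G(j-A,c')\to\text{access link}\to\text{comb of }(j,c).$$

The $n-1$ long flows of a module form its *bundle*, whose nominal rate is $\eta$.

Every tooth has utilization exactly $u$. A gate carries $K$ cross flows and $M(n-1)$ long flows, of total nominal rate $K(n-\eta)+M\eta\le K\theta$. The other nodes also have utilization at most $u$. All flows at a gate have the same class, so every gate is a FIFO node.

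### B. The Two Regimes

We first describe the mechanism informally.

Suppose that the bundle carries a burst much larger than $Q$. Each long flow then crosses the comb at rate 1, its guaranteed share, and hardly waits. Each cross flow is left with rate 1, which is less than it needs, so all $K$ teeth accumulate a backlog together. When the burst ends, the teeth release these backlogs at total rate $Kn>K\theta$, and a queue forms at the gate. A sequence of $M$ such queues holds a long flow back for long enough to create a larger burst.

In the first-round regime, a tooth that starts serving its cross flow does not stop until that queue is empty. A large cross backlog can therefore build up only while the bundle keeps the tooth continuously busy. The shaper is slower than the tooth, so the bundle can do this only if much of it is already waiting there. But the same packets cannot wait at many teeth at once. The next theorem makes this quantitative. Let $\Gamma=(8n^3/\eta)^{1/2}$.

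**Theorem 5 (Aggregate Backlog in the First-Round Regime).** *Let $u\le1$ and $Z\ge3Kb$, and consider one comb. Suppose that, before time $h$, no visit to a cross flow at a tooth is interrupted, and the total backlog of the bundle in the comb is at most $Z$. Then, at every time $t<h$:*

1. *Every backlogged period of a cross flow in progress at a tooth has lasted at most $\Delta=2nZ/\eta$.*
2. *The total backlog of the cross flows in the teeth is at most $2Kb+\Gamma Z\sqrt K$.*

The proof is in Section VI-B. The rate of the gate is proportional to $K$, so the effect of a bundle burst on the delay at the gate decreases like $1/\sqrt K$.

## VI. Proofs

### A. Choice of the Constants

Let

$$r=u_0(n-\eta),\qquad \kappa=r-1,\qquad \rho_0=u_0\rho .$$

Then $0<\kappa<\theta$ and $1<\theta<n$. Choose an integer $m\ge2$ such that $\omega=1-2^{-1/m}$ is at most $\rho_0/8$. In particular, $\omega\le1/16$. Define

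$$\mu=\frac{\omega}{2+\kappa/\theta},\qquad \delta=\frac{\kappa\mu}{5}\Big(\frac1\theta-\frac1n\Big),\qquad \xi=\frac{\delta}{4n}.$$

These satisfy $5\delta\le\kappa\mu/\theta\le\min(\mu,\kappa\mu)$ and $\delta\le1/160$.

Let $P$ be a multiple of $2m$ with $2^{-1/P}\ge1-\delta$, and set $A=P/m$ and $M=P/2$. Finally, choose $K$ so large that

$$\frac{2n\Gamma}{\sqrt K}+\frac{Mn}{K}\le\frac1{2M}\qquad\text{and}\qquad\frac{M^2n}{K}\le\frac{\xi}{2}. \tag{3}$$

This implies $K\ge2M$.

### B. Proof of Theorem 5

Let $y_k$ and $z_k$ be the backlogs of the cross flow and of the bundle at tooth $k$, taken right-continuous. Fix $t<h$. Below, $k$ ranges over the teeth with $y_k(t)>0$.

Let $s_k\le t$ be the arrival time of the last cross packet that found its queue empty. From that arrival until $t$, the cross queue is non-empty, so the tooth is busy. A visit to the cross queue that starts in this period does not end by time $t$, since it would be interrupted. Hence there is an $a_k\in[0,t-s_k]$ such that the tooth transmits only the bundle during $(s_k,s_k+a_k)$, and only the cross flow during $(s_k+a_k,t)$.

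Take $s\in[s_k,s_k+a_k]$ and let $x=s_k+a_k-s$. During $(s,s+x)$, the tooth transmits an amount $nx$ of the bundle. By (N3), the shaper supplies at most $(n-1)x+1$ in this time, and the rest must be present at time $s$. Therefore

$$z_k(s)+1\ge s_k+a_k-s\qquad\text{for }s_k\le s\le s_k+a_k. \tag{4}$$

In particular, $a_k\le Z+1$.

During $[s_k,t]$, the cross flow brings at most $b+(n-\eta)(t-s_k)$ and receives service $n(t-s_k-a_k)$. Its untransmitted data at time $t$ is thus at most $b+na_k-\eta(t-s_k)$. This amount is non-negative, and $y_k(t)$ exceeds it by at most 1. Hence

$$\eta(t-s_k)\le b+na_k,\qquad y_k(t)\le 2b+na_k. \tag{5}$$

As $Z\ge3b\ge3$, we have $b+n(Z+1)\le2nZ$. This proves item 1.

All the intervals $[s_k,s_k+a_k]$ therefore lie in $[t-\Delta,t]$. Integrating (4) and summing over $k$ gives

$$\frac12\sum_k a_k^2\le\int_{[t-\Delta]^+}^{t}\sum_k\big(z_k(s)+1\big)\,ds\le\Delta(Z+K)\le\frac{4nZ^2}{\eta}.$$

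By the Cauchy–Schwarz inequality, $\sum_k a_k\le Z\sqrt{8nK/\eta}$. Summing the second inequality of (5) proves item 2. ∎

### C. Proof of Theorem 1: Stability

Since $u\le1$, the sources are constrained by their nominal rates. Fix a trajectory. Let $H\in(0,\infty]$ be the first time at which a visit to a cross flow at a tooth is interrupted, and fix a finite $h\le H$.

Let $D$ be the largest delay at a gate of any packet that arrives there before $h$, with $D=0$ if there is none. There are finitely many such packets, so $D$ is finite. Set

$$\sigma=b+MD,\qquad Z=2n\sigma+3Kb.$$

Steps 1 to 3 concern the times before $h$.

*Step 1: long flows.* A long flow crosses at most $M$ gates, and $\rho\le1$. By (N2), it is $\gamma_{\rho,\sigma}$-constrained at the input of each of these gates and of its access link. By (N1), the access link delays it by at most $\sigma$. It is therefore $\gamma_{\rho,2\sigma}$-constrained when it enters the comb, and the bundle is $\gamma_{\eta,2n\sigma}$-constrained there.

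*Step 2: backlog of the bundle.* By (N4), each shaper offers the bundle the service curve $[\eta t-1]^+$, and each tooth offers it $[\eta t-b-1]^+$. By (N5), the total backlog of the bundle in the comb is at most $2n\sigma+K(b+2)\le Z$. This does not require the bundle to be served in FIFO order. Hence Theorem 5 applies to every comb.

*Step 3: gates.* By Theorem 5 and (N2), the cross flows reach their gate with total rate $K(n-\eta)$ and total burst at most $3Kb+\Gamma Z\sqrt K$. The long flows add a rate of at most $M\eta$ and a burst of at most $Mn\sigma$. Using (N1), $\theta\ge1$ and (3), we obtain

$$
\begin{aligned}
D&\le 3b+\frac{\Gamma Z}{\sqrt K}+\frac{Mn\sigma}{K}\\
&=\Big(\frac{2n\Gamma}{\sqrt K}+\frac{Mn}{K}\Big)\sigma+\big(3+3\Gamma\sqrt K\big)b\\
&\le\frac{D+b}{2}+\big(3+3\Gamma\sqrt K\big)b .
\end{aligned}
$$

Thus $D\le(7+6\Gamma\sqrt K)\,b$. From now on, we replace $D$ by this upper bound. Then $D$, $\sigma$, $Z$ and $\Delta$ are constant multiples of $b$, independent of $h$, $Q$ and the trajectory.

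*Step 4: $H$ is infinite.* Suppose that $H<\infty$, and take $h=H$. By Theorem 5, the backlogged period that contains the interrupted visit began no earlier than $H-\Delta$. The packets sent during this visit, together with the packet left at the head of the queue, have total size greater than $Q$. They all arrived in this backlogged period, so $Q<b+n\Delta$. This is impossible if $Q\ge Cb$ and $C$ is large enough. Hence $H=\infty$, and Steps 1 to 3 hold at all times.

*Step 5: end-to-end delays.* A cross packet is delayed by at most $\Delta+D$. A packet of a long flow $f$ reaches the comb within $MD+\sigma$.

It remains to bound its delay $x$ at a node of the comb. Let $R$ be the rate of the node, and let the packet arrive at time $t$, in a busy period that began at $s$. By (N2), every long flow is $\gamma_{\rho,2\sigma+Z}$-constrained at this node. The flows other than $f$ have total rate at most $R-\rho$. During $[s,t+x]$, the node sends only packets of $f$ that arrived in $[s,t]$ and packets of other flows that arrived in $[s,t+x]$. Hence

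$$R(t+x-s)\le b+n(2\sigma+Z)+\rho(t-s)+(R-\rho)(t+x-s),$$

which gives $x\le\big(b+n(2\sigma+Z)\big)/\rho$. The comb has $2K$ nodes, so every end-to-end delay is at most $Cb$ for a large enough constant $C$. ∎

### D. Proof of Theorem 1: Instability

In this section all packets have size 1. Let $\Lambda=9KQ$. Apart from work conservation and FIFO order within a class, we use only the following properties of the schedulers.

**Lemma 1.**

*(G1) If a cross flow is backlogged at its tooth throughout $(s,t)$, then at least $t-s-4Q$ of its packets leave the tooth during $(s,t)$.*

*(G2) A packet of a long flow leaves the comb at most $\Lambda$ after it leaves its access link.*

*Proof.* At a tooth or a shaper, the rate equals the number of classes that use the node. By (2), a class that is backlogged for a time $x$ receives service at least $x-Q-2\ge x-3Q$. At most one of the packets served is unfinished, which gives (G1).

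For the same reason, every node of the comb offers each long flow the service curve $\beta_{1,4Q}$, packetizer included. The flow enters the comb $\gamma_{1,1}$-constrained. By (N5), its delay is at most $8KQ+1\le\Lambda$. ∎

**The emissions.** Let

$$\tau=\frac{20nKQ}{\xi},\qquad t_i=\tau\,2^{i/P}\quad(i\in\mathbb Z).$$

The trajectory consists of overlapping *episodes* $i=1,2,\dots$. Episode $i$ uses the flows of the $n$ modules $(i\bmod P,c)$. When discussing it, we write

$$T=t_i,\qquad S=t_{i-A}=(1-\omega)T,\qquad \ell=\mu T,\qquad E=S+2\ell .$$

By the definition of $\mu$,

$$E+\kappa\ell/\theta=T. \tag{6}$$

The sources emit as follows in episode $i$.

- Each long flow emits a *batch* of $\lceil2\ell\rceil$ packets. If $i\le P$, all are emitted at time $S$. If $i>P$, they are emitted $1/\rho_0$ apart, starting at time $t_{i-A-M}=S/\sqrt2$.
- Each cross flow emits $V=\lceil r\ell\rceil$ packets, $1/r$ apart, starting at time $S+\ell$. The last one is emitted before $E$.

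We check the source constraints. We have $2\ell/\rho_0\le T/8$ and $S\ge15T/16$, so every batch is fully emitted by time $S$. The next batch of the same flow starts at $\sqrt2\,S$. This is more than $1/\rho_0$ later, because $T\ge\tau\ge160/\rho_0$. Similarly, successive episodes of a cross flow are more than $1/r$ apart.

A batch has at most $\omega T+1\le T/4$ packets. For $i\le P$, this is at most $\tau/2$. The emissions are therefore admissible whenever $u\ge u_0$ and $b\ge\tau$. We take $C\ge20nK/\xi$, so that $b\ge CQ$ implies $b\ge\tau$.

**Lemma 2.** *For every $i\ge1$, in each module used by episode $i$:*

*(a) All cross packets of the episode reach the gate strictly before $(1-\delta)t_{i-1}$.*

*(b) The last of them leaves the gate at a time in $[(1-\delta)t_i,(1+\delta)t_i]$.*

*(c) No packet of the batches reaches its access link before $(1-\delta)t_{i-A}$, and all of them leave the network by time $t_i$.*

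*Proof.* We use induction on $i$. Let $\varepsilon=(\delta+\xi)T$. The choice of the constants and $T\ge\tau$ give

$$\varepsilon\le2\delta T\le\frac{\kappa\ell}{\theta}\le\min(\ell,\kappa\ell),\qquad 6Q\le n(\Lambda+1)\le\frac{\xi T}{2}, \tag{7}$$

and

$$\Big(1-\frac1\theta\Big)\varepsilon\le\Big(1-\frac1n\Big)\delta T+\xi T=(\delta-3\xi)T. \tag{8}$$

Inequality (8) is what prevents timing errors from accumulating.

*Step 1: removing later traffic.* The statements for episodes $1,\dots,i$ concern only times before $9T/8$. By causality, we may delete all emissions after $9T/8$. Episode $i'$ emits no packet before $(1-\omega)t_{i'}/\sqrt2$, and no cross packet before $(1-\omega)t_{i'}$. So a remaining packet has $t_{i'}<2T$, and a remaining cross packet has $t_{i'}\le6T/5$. This has three consequences.

First, episodes $i+P,i+2P,\dots$ emit nothing. By induction, episodes $i-P,i-2P,\dots$ have left the network by $(1+\delta)T/2$, before episode $i$ starts. From then on, the access links and the comb carry only packets of episode $i$, and the gate carries no cross packet of another episode.

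Second, successive batches of a long flow belong to episodes whose times $t_{i'}$ double. The flow therefore emits at most $\frac{2T}{4}(1+\frac12+\cdots)=T$ packets in total. Every gate thus spends a total time of at most $MnT/K$ on long flows.

Third, the batches of episode $i$ cross the gates with indices $i'\bmod P$, where $i-A-M<i'\le i-A$. For these indices, $t_{i'+P}>\sqrt2\,S>6T/5$. Hence these gates receive cross packets only from episodes up to $i-A$. By induction, all such packets have left by time $(1+\delta)S$.

*Step 2: the batches.* If $i\le P$, no batch packet reaches its access link before $S$.

If $i>P$, the indices $i'$ above satisfy $1\le i'<i$. By (a) for episode $i'$, a packet that reaches the corresponding gate at or after $(1-\delta)t_{i'-1}$ is behind all cross packets of that episode. By (b) and FIFO order, it leaves after $(1-\delta)t_{i'}$. A batch packet is emitted no earlier than $t_{i-A-M}$, so this argument applies to its $M$ gates in succession. It therefore reaches its access link no earlier than $(1-\delta)S$.

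In both cases, by Step 1, the gates on its path serve only long flows after time $(1+\delta)S$. By (3), the whole batch has reached its access link by time

$$(1+\delta)S+\frac{M^2nT}{K}\le S+\varepsilon',\qquad\text{where }\varepsilon'=\varepsilon-\frac{\xi T}{2}.$$

The batch thus arrives within $[S-\varepsilon',S+\varepsilon']$. The access link has rate 1. It finishes the batch at a time in $[E-\varepsilon',E+\varepsilon'+1]$, and is busy from $S+\varepsilon'$ until then. With (7) and (G2), we conclude that:

- every access link of the module is busy throughout $[S+\ell,E-\varepsilon]$;
- the bundle has left the comb by time $E+\varepsilon$.

Since $E+\varepsilon\le T$ by (6) and (7), this proves (c).

*Step 3: the gate does not finish early.* Let $q_k(t)$ be the number of the $V$ cross packets of tooth $k$, whether already emitted or not, that leave the tooth at time $t$ or later.

Each access link completes at least $\ell-\varepsilon-\Lambda-1$ packets during $[S+\ell,E-\varepsilon-\Lambda]$. By (G2), every tooth transmits all of them within $[S+\ell,E-\varepsilon]$. The number of cross packets that it completes before $E-\varepsilon$ is therefore at most

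$$n(\ell-\varepsilon)-(n-1)(\ell-\varepsilon-\Lambda-1)\le\ell-\varepsilon+\frac{\xi T}{2}.$$

Hence $q_k(E-\varepsilon)\ge\kappa\ell+\varepsilon-\xi T/2>0$ for every $k$. The gate has rate $K\theta$. By (6) and (8), it finishes these packets no earlier than

$$E-\varepsilon+\frac{\kappa\ell+\varepsilon-\xi T/2}{\theta}\ \ge\ T-\Big(1-\frac1\theta\Big)\varepsilon-\frac{\xi T}{2}\ \ge\ (1-\delta)T .$$

This is the lower bound in (b).

*Step 4: the teeth finish in time.* Let $S+\ell\le t\le E+\varepsilon$. Let $s$ be the start of the backlogged period of the cross flow in progress just before $t$, or $s=t$ if there is none. Since $r>1$, at least $\min(V,s-S-\ell)$ of the $V$ packets were emitted before $s$, and they have left. By (G1), at least $[t-s-4Q]^+$ others leave before $t$. In total, at least $\min(V,t-S-\ell-4Q)$ leave before $t$. As $V\le\ell+\kappa\ell+1$ and $\varepsilon\le\kappa\ell$, we get

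$$q_k(t)\le\kappa\ell-\varepsilon+5Q+(E+\varepsilon-t)\qquad\text{for }S+\ell\le t\le E+\varepsilon. \tag{9}$$

After $E+\varepsilon$, all cross packets have been emitted and the bundle has left. The tooth then sends cross packets at rate $n$ until none remains. Thus

$$q_k(t)\le\kappa\ell-\varepsilon+6Q-n(t-E-\varepsilon)\qquad\text{if }t>E+\varepsilon\text{ and }q_k(t)>0. \tag{10}$$

Recall that $\kappa\ell(1/\theta-1/n)=5\delta T$. By (10), (6) and (7), $q_k(t)>0$ implies

$$t<E+\varepsilon+\frac{\kappa\ell+6Q}{n}=T-5\delta T+\varepsilon+\frac{6Q}{n}<(1-2\delta)T .$$

Since $t_{i-1}\ge(1-\delta)T$, the right-hand side is at most $(1-\delta)t_{i-1}$. This proves (a).

*Step 5: the gate does not finish late.* Let $T^+=T+(1-1/\theta)\varepsilon+6Q/\theta$. By (6),

$$\theta(T^+-t)=\kappa\ell-\varepsilon+6Q+\theta(E+\varepsilon-t).$$

Because $1<\theta<n$, inequalities (9) and (10) give $q_k(t)\le\theta[T^+-t]^+$ for all $t\ge S+\ell$.

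Let $t^*$ be the time at which the last cross packet of the episode leaves the gate. Let $s$ be the later of $S+\ell$ and the start of the busy period in which this packet is sent. The gate is busy during $[s,t^*]$, and every cross packet that it sends in this interval arrived at time $s$ or later. There is at least one such packet, so $s<T^+$. Their number is at most $\sum_kq_k(s)\le K\theta(T^+-s)$.

By Step 1, the long flows take a further time of at most $MnT/K$. With (3), (7) and (8),

$$t^*\le T^++\frac{MnT}{K}\le T+(\delta-3\xi)T+\xi T\le(1+\delta)T.$$

This completes (b) and the induction. ∎

For $i>P$, the first packet of a batch is emitted at $S/\sqrt2$. By Lemma 2(c), its delay is at least

$$\Big(1-\delta-\frac1{\sqrt2}\Big)(1-\omega)\,t_i\ \ge\ \frac{t_i}{4}\ \ge\ Q\,2^{i/P}. \tag{11}$$

This tends to infinity with $i$, which proves item 2 of Theorem 1. ∎

### E. Proof of Theorem 2

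Build $\mathcal N_L$ from modules $(j,c)$ with $1\le j\le L$, without reducing indices modulo $P$. Omit from the paths all gates whose index is not positive. The network has $nL(2K+n)$ nodes, and each path has at most $M+1+2K$ nodes.

Order the modules by $j$. Within a module, put the access links first, then the comb, then the gate. Every path follows this order, so $\mathcal N_L$ is feed-forward.

About the connections between modules, Section VI-C uses only that a long flow crosses at most $M$ gates and that a gate is a FIFO node with at most $M(n-1)$ long flows. It therefore proves item 1, with the same constant.

For item 2, run episodes $1,\dots,L$, with episode $i$ in the modules $(i,c)$. Each module is now used once, and no gate is missing from the path of a batch with $i>P$. The proof of Lemma 2 applies unchanged, and (11) with $i=L$ gives the claim. ∎

### F. Proof of Theorem 3

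The upper bound on the worst-case delay is item 1 of Theorems 1 and 2.

*Interference-based analyses.* Since $b\ge C$, item 2 of these theorems applies with quantum 1. It gives a trajectory with unit packets that respects the source constraints. Its delays are unbounded in $\mathcal N$ and reach $2^{L/P}$ in $\mathcal N_L$.

In this trajectory, every visit sends exactly one packet. Suppose that a class is backlogged throughout an interval and receives service $x$ in it. If another class sends all or part of $p$ packets in the interval, then the first class sends $p-1$ complete packets between them. As $Q$ is an integer,

$$p\le\lfloor x\rfloor+1\le\Big(\Big\lfloor\frac xQ\Big\rfloor+1\Big)Q\le\phi(x).$$

The trajectory therefore obeys (1) for quantum $Q$, and $U(u,b,Q)$ must bound its delays.

*Burst-sublinear analyses.* Sublinearity and validity give

$$U(u,b,Q)\ge\frac{U(u,Qb,Q)}{Q}\ge\frac{W(u,Qb,Q)}{Q}.$$

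Since $Qb\ge CQ$, the right-hand side is infinite for $\mathcal N$ and at least $2^{L/P}$ for $\mathcal N_L$. ∎

### G. Proof of Theorem 4

Keep only the modules $(j,c)$ with $c\in\{1,2\}$. Give all $n-1$ long flows of module $(j,c)$ the class $3-c$, and route them through the gates of that class. At its teeth, give quantum $Q$ to class $c$ and quantum $(n-1)Q$ to class $3-c$. All other nodes carry a single class and have quantum $Q$. Each gate still carries $M(n-1)$ long flows.

Sections VI-B and VI-C do not use the quanta of the long flows, nor the order in which different long flows are served in the comb. They apply unchanged.

For instability, it suffices to check Lemma 1. By (2), a cross flow that is backlogged for a time $x$ receives service at least $x-\big((n-1)Q+n\big)/n\ge x-3Q$. This gives (G1). Again by (2), each node of the comb offers the bundle the service curve $\beta_{n-1,4Q}$, packetizer included. The bundle is now served in FIFO order, and it enters the comb $\gamma_{n-1,n-1}$-constrained. By (N5), its delay is at most $8KQ+1$, which gives (G2). ∎

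## VII. Conclusion

We showed that the stability of a DRR network can depend on the size of the quanta relative to the bursts. On the networks constructed here, the bounds of PLP-DRR can be improved from infinite to finite, and by an exponential factor in the feed-forward case. No interference-based or burst-sublinear analysis achieves either improvement. Theorem 5 achieves both, through a constraint that couples several nodes and holds while the visits to the cross flows empty their queues.

The examples are large, use links of different speeds, and contain flows whose rates exceed their guaranteed shares. They do not show that PLP-DRR is loose on the industrial network of [4]. It remains open whether the same phenomenon occurs with equal link rates, or when every class stays within its share at every node.
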